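\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\sw}{\mathsf{s}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem*{defin}{Definition}
\newtheorem{rem}[ex]{Remark}
\theoremstyle{plain}
\newtheorem{tw}[ex]{Theorem}
\newtheorem{lm}[ex]{Lemma}
\newtheorem{wn}[ex]{Corollary}
\newtheorem{stw}[ex]{Proposition}

\numberwithin{equation}{section}

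\title{Systems of BSDEs with nonlinear oblique reflection:\\ uniqueness and stability for regular data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove uniqueness for obliquely reflected systems of backward stochastic
differential equations whose interconnected obstacle $H$ is increasing and
Lipschitz with an arbitrary constant. The generator is Lipschitz and does not
involve the martingale part, the upper barrier $U$ satisfies $H(U)\le U$, and
the domain need not be convex. We impose on $H$ a local nondegeneracy condition,
which for obstacles of switching type follows from the absence of free loops.
The data are bounded and regular: for instance, they may be uniformly continuous
functions of an arbitrary L\'evy process, with a terminal value depending
uniformly continuously on the whole path. A solution exists under a
Mokobodzki--type condition, and it is Lipschitz stable in $L^p$, $p>1$, under
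bounded measurable perturbations of the terminal value. Uniqueness can fail if
the terminal value is merely bounded or if $H$ is merely H\"older continuous.
We apply the results to optimal switching with costs depending on the value.
\end{abstract}

\section{Introduction and notation}
\label{sec1}

This paper is concerned with uniqueness for systems of backward stochastic
differential equations (BSDEs) in which each component is reflected on a
nonlinear function of the other components. What is new is that this function
may expand distances by an arbitrary factor.

Fix $T>0$, $d\ge2$ and a filtration $\Fb=\{\F_t\}$ satisfying the usual
conditions. The data are a terminal value $\xi$, a generator $f$, an upper
barrier $U$ and an obstacle function $H$, all with values in $\R^d$. A solution
is a quadruple $(Y,M,K,A)$ in which $Y$ is of class D, $M$ is a local martingale,
$K,A$ are predictable and increasing, $M_0=K_0=A_0=0$, and
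\begin{equation}\label{eq.main}
\begin{cases}
Y^j_t=\xi^j+\int_t^T f^j_s(Y_s)\,ds+\int_t^T d(K^j-A^j)_s-\int_t^T dM^j_s,\smallskip\\
H^j_t(Y_t)\le Y^j_t\le U^j_t,\smallskip\\
\int_0^T (Y^j-H^j(Y))_{s-}\,dK^j_s=\int_0^T (U^j-Y^j)_{s-}\,dA^j_s=0
\end{cases}
\end{equation}
for $t\in[0,T]$ and $j=1,\ldots,d$. By uniqueness we mean uniqueness of $Y$,
which determines $M$ and $K-A$.

Such systems describe optimal switching. If $Y^k$ is the value of a plant running
in mode $k$, and a switch from $j$ to $k$ leaves the owner with $h_{j,k}(t,Y^k_t)$,
then
\begin{equation}\label{eq.sw}
H^j_t(y)=\max_{k\ne j}h_{j,k}(t,y^k).
\end{equation}
In the classical model $h_{j,k}(t,v)=v-c^{j,k}(t)$. Suppose instead that the cost
depends on the value, say because a conversion is more expensive to finance when
the plant is worth less. Then $h_{j,k}$ has slope greater than one, and every
switch may multiply the difference between two solutions by this slope. The
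number of switches is unbounded, so the usual verification argument breaks down.

Existence is known in great generality. It was proved by Hamad\`ene and Zhang
\cite{HZ} for \eqref{eq.sw} and a Brownian filtration, and by Klimsiak \cite{K19}
for a general filtration. Systems with an upper barrier were introduced by Tang,
Zhong and Koo \cite{TZK}. Topolewski \cite{Top} solved them, under a
Mokobodzki--type condition, for a general filtration, a quasi--monotone generator
and a general continuous increasing $H$. He left the question of uniqueness for
general $H$ open.

Much less is known about uniqueness. The results of \cite{HT,K19,Top} concern
classical costs, and those of B\'en\'ezet, Chassagneux and Richou \cite{BCR}
concern suprema of affine maps with stochastic matrices. Nonlinear $h_{j,k}$ are
allowed in \cite{HZ}, provided that they satisfy a strict triangle inequality and
$|h_{j,k}(t,v)-h_{j,k}(t,v')|\le|v-v'|$; see also \cite{TZK}. In all these cases
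$H$ is nonexpansive in the maximum norm. Other results on oblique reflection
require a convex domain, together with a global spectral radius condition
(Ramasubramanian \cite{Ram}) or smoothness (Chassagneux and Richou \cite{CR}).
Non-convex domains are treated in \cite{CNR}, for normal reflection. We are not
aware of a uniqueness theorem covering \eqref{eq.sw} with Lipschitz $h_{j,k}$ of
arbitrary slope, even for two modes and smooth functions of a Brownian motion as
data.

Some restriction is unavoidable. In Example \ref{ex.nonunique} the filtration is
Brownian, $f=0$, $h_{1,2}(v)=h_{2,1}(v)=\min(v,8v)-1$, the terminal value takes
four values, and there is a continuum of bounded solutions. Our main result,
Theorem \ref{tw.main}, shows that the restriction can be moved from the slope of
$H$ to the regularity of the data. We assume that $f,H$ are Lipschitz in $y$, that
$H$ is increasing with $H(U)\le U$, and that $H$ satisfies a local condition (A3).
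For \eqref{eq.sw}, (A3) follows from the usual absence of free loops. For smooth
$H$ it follows from the spectral radius condition of Harrison and Reiman
\cite{HR}, imposed at each boundary point separately. We prove that
\eqref{eq.main} then has at most one solution for all bounded \emph{regular}
data, and exactly one under the Mokobodzki--type condition of \cite{Top}.
Moreover, for $p>1$,
\[
|Y'_t-Y_t|^p\le C\,E\big(|\xi'-\xi|^p\,\big|\,\F_t\big)
\]
for every solution $Y'$ with any bounded terminal value $\xi'$, regular or not.
The constant depends on $\xi'$ only through its bound. Regular data include
continuous functions of a Feller process which have a limit at infinity, and
bounded uniformly continuous functions of a L\'evy process. In the L\'evy case
$\xi$ may be a uniformly continuous functional of the path. No ellipticity and no
smallness is assumed. Two limitations should be noted. As in \cite{Top}, the
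generator does not involve $M$. Unlike in \cite{Top}, the data are bounded,
except for the terminal value in Corollary \ref{cor.levy}.

The proof is a continuation argument backward in time. The system is well posed
as long as the conditional mean oscillation of $Y$ on short intervals is small,
and the difficulty is to show that this smallness cannot be lost. We first prove
that a solution which ends near a constant stays near it (Proposition
\ref{stw.rigid}). A recurrence argument over many time scales then excludes the
loss of regularity (Proposition \ref{stw.prop}). There are parallels with
quadratic systems. The use of small oscillation on subintervals is familiar from
Frei \cite{Frei} and from Xing and \v{Z}itkovi\'c \cite{XZ}, who obtain it from
H\"older estimates for uniformly elliptic diffusions. Proposition \ref{stw.rigid}
is analogous to a property of manifold--valued martingales studied by Kendall
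\cite{Ken}. Non-uniqueness for finite--valued terminal conditions and generic
uniqueness were proved for a class of quadratic systems by Wang \cite{Wang}.

Section \ref{sec2} introduces regular data and treats one-dimensional equations.
The main theorem is proved in Section \ref{sec3}. Section \ref{sec4} contains the
application to switching and the counterexamples.

\medskip
{\bf Notation.} All processes are adapted and c\`adl\`ag. The letters
$\sigma,\tau,\rho,\nu$ denote stopping times with values in the time interval
under consideration, and $E_\sigma$, $P_\sigma$ denote conditioning on
$\F_\sigma$. Vectors are ordered componentwise, and ``increasing'' is meant in the
weak sense. We put $|y|=\max_j|y^j|$ and $|y|_w=\max_j|y^j|/w_j$ for
$w\in[1,\infty)^d$. By $\|\cdot\|$ we denote the $L^\infty$ norm of a random
variable, or of the supremum of the modulus of a process. Products of metric
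spaces carry the maximum metric.

\section{One-dimensional equations with regular data}
\label{sec2}

For a bounded process $Z$ we set
\[
\osc(Z;a,b)=\sup_{a\le\sigma\le\tau\le b}\big\|E_\sigma|Z_\tau-Z_\sigma|\big\|,
\qquad
\omega_Z(\delta)=\sup_{\sigma\le\tau\le\sigma+\delta}\big\|E_\sigma|Z_\tau-Z_\sigma|\big\|.
\]
For processes in a compact metric space we use the distance in place of
$|Z_\tau-Z_\sigma|$. We say that $Z$ has \emph{vanishing oscillation} if
$\omega_Z(\delta)\to0$ as $\delta\to0$. This is a conditional form of Aldous'
condition \cite{Ald}. Splitting $\Omega$ according to the interval
$[k\delta,(k+1)\delta)$ containing $\sigma$, we see that it suffices to check
that $\osc(Z;a,b)\to0$ uniformly as $b-a\to0$. Such a process may jump, but
\begin{equation}\label{eq.qlc}
E|Z_\tau-Z_{\tau_n}|\to0\quad\text{whenever }\tau_n\nearrow\tau,
\end{equation}
because $E|Z_\tau-Z_{\tau_n}|\le\omega_Z(\delta)+2\|Z\|P(\tau>\tau_n+\delta)$.
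Stopping at the first exit from a ball gives
\begin{equation}\label{eq.max}
P_\sigma\Big(\sup_{\sigma\le t\le\tau}|Z_t-Z_\sigma|\ge r\Big)\le\omega_Z(\delta)/r
\quad\text{if }\sigma\le\tau\le\sigma+\delta .
\end{equation}

\begin{defin}
For $t\in[0,T]$ let $\A_t$ be a closed subalgebra of $L^\infty(\F_t)$ containing
the constants. A bounded real process $Z$ is \emph{regular} if it has vanishing
oscillation and $Z_t\in\A_t$ for every $t$. We call $\{\A_t\}$ a \emph{Feller
family} if, for all $t$ and $\zeta\in\A_t$, the martingale $(E_s\zeta)_{s\le t}$
is regular. A process $\Theta$ in a compact metric space $\Sigma$ is regular if
$\varphi(\Theta)$ is regular for every $\varphi\in C(\Sigma)$.
\end{defin}

A regular $\Theta$ has vanishing oscillation: take for $\varphi$ the distances to
the points of a finite net. Regularity is preserved by uniform limits and by
concatenation of time intervals. By the Stone--Weierstrass theorem and uniform
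continuity, a continuous function of finitely many regular processes is regular.
The family $\{\A_t\}$ need not increase with $t$.

\begin{ex}\label{ex.feller}
(a) Let $X$ be an $\Fb$--Markov process in a metric space. Suppose that its
semigroup $(p_t)$ acts strongly continuously on a closed algebra $\mathcal C$ of
bounded continuous functions containing $1$. This covers Feller processes, with
$\mathcal C=C_0+\R$, and L\'evy processes, with $\mathcal C$ the bounded uniformly
continuous functions. Then $\A_t=\{\varphi(X_t):\varphi\in\mathcal C\}$ is a Feller
family.

Indeed, $\A_t$ is closed, since in a series $\sum\varphi_n(X_t)$ with
$\|\varphi_n(X_t)\|\le2^{-n}$ we may truncate $\varphi_n$ at $\pm2^{-n}$. The
martingale closed by $\varphi(X_t)$ is $N_s=p_{t-s}\varphi(X_s)$. If
$a\le\sigma\le\tau\le b\le t$ and $\psi=p_{t-b}\varphi$, then
\[
E_\sigma|N_\tau-N_\sigma|^2\le E_\sigma N_b^2-N_\sigma^2
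\le\sup_{s\le b-a}\ \sup_x|p_s(\psi^2)(x)-(p_s\psi(x))^2| .
\]
This tends to $0$ with $b-a$, uniformly for $\psi$ in compact subsets of
$\mathcal C$, as required. The same estimate shows that $\varphi(t,X_t)$ is regular
if $t\mapsto\varphi(t,\cdot)\in\mathcal C$ is continuous.

(b) Let $X$ be an $\Fb$--L\'evy process. Let $\A_t$ consist of the variables
$\Phi(X_{\cdot\wedge t})$, where $\Phi$ is a bounded measurable functional which is
uniformly continuous in the supremum norm. This algebra is closed as in (a). By
independence of increments, the martingale closed by such a variable is
$N_s=\Phi_s(X_{\cdot\wedge s})$, where $\Phi_s$ has the same bounded modulus of
continuity $m$ as $\Phi$. For $a\le\sigma\le\tau\le b\le t$,
\[
E_\sigma|N_\tau-N_\sigma|\le2E_\sigma|\Phi_b(X_{\cdot\wedge b})-\Phi_b(X_{\cdot\wedge\sigma})|
\le2E\,m\Big(\sup_{s\le b-a}|X_s|\Big).
\]
Thus $\{\A_t\}$ is a Feller family. If $\Fb$ is generated by $X$, then $\A_T$ is
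dense in $L^1(\F_T)$.

(c) If $\Fb$ is generated by a compound Poisson process, the estimate in (b)
works with $m$ a multiple of $\ind{(0,\infty)}$. Hence $\A_t=L^\infty(\F_t)$ is a
Feller family.
\end{ex}

From now on a Feller family is fixed.

\begin{lm}\label{lm.count}
Let $Z$ have vanishing oscillation, and let $r,h,\eps>0$. There is a constant $C$
with the following property. Suppose that $\sigma_0\le\sigma_1\le\ldots$, and that
on $\{\sigma_{n+1}<T\}$ either $\sigma_{n+1}-\sigma_n\ge h$ or
$\sup_{\sigma_n\le t\le\sigma_{n+1}}|Z_t-Z_{\sigma_n}|\ge r$. Then
$P_{\sigma_0}(\sigma_n<T)\le C\eps^n$ for all $n$.
\end{lm}
\begin{proof}
Choose $\delta<h$ and then $\mu>0$ so that
$\omega_Z(\delta)/r+e^{-\mu\delta}\le\eps$. By \eqref{eq.max},
\[
E_{\sigma_n}\big(e^{-\mu(\sigma_{n+1}-\sigma_n)}\ind{\{\sigma_{n+1}<T\}}\big)\le\eps .
\]
Iterating, we get the assertion with $C=e^{\mu T}$.
\end{proof}

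We shall use reflected equations only through the following two properties of
the value of a Dynkin game; compare \cite{LM,K21}.

\begin{defin}
Let $g$ and $L\le U$ be bounded real processes on $[a,b]$. A process $D$ with
$L\le D\le U$ is a \emph{value process} for $(g,L,U)$ if for all $\sigma\le\tau$ and
$\eps>0$:
\begin{itemize}
\item[(V1)] $D_\sigma\le E_\sigma(D_\tau+\int_\sigma^\tau g_s\,ds)$ whenever
$D\ge L+\eps$ on $[\sigma,\tau)$,
\item[(V2)] $D_\sigma\ge E_\sigma(D_\tau+\int_\sigma^\tau g_s\,ds)$ whenever
$D\le U-\eps$ on $[\sigma,\tau)$.
\end{itemize}
\end{defin}

Value processes on adjacent intervals which agree at the common endpoint form a
value process on the union.

\begin{lm}\label{lm.comp}
Let $D,D'$ be value processes for $(g,L,U)$ and $(g',L',U')$. For $\sigma\le\rho$ and
$\eps>0$ there is $\nu\in[\sigma,\rho]$ such that
\begin{multline*}
|D_\sigma-D'_\sigma|\le\eps+E_\sigma\Big(\big(|L_\nu-L'_\nu|\vee|U_\nu-U'_\nu|\big)\ind{\{\nu<\rho\}}\\
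+|D_\rho-D'_\rho|\ind{\{\nu=\rho\}}+\int_\sigma^\rho|g_s-g'_s|\,ds\Big).
\end{multline*}
The term $|L_\nu-L'_\nu|$ may be omitted on the event where $D_\nu>L_\nu+\eps$ and
$D'_\nu>L'_\nu+\eps$. In particular,
\begin{equation}\label{eq.comp}
\|D-D'\|\le\|L-L'\|\vee\|U-U'\|\vee\|D_b-D'_b\|+(b-a)\|g-g'\|.
\end{equation}
\end{lm}
\begin{proof}
On $\{D_\sigma\ge D'_\sigma\}$ take
$\nu=\inf\{t\ge\sigma: D_t<L_t+\eps\text{ or }D'_t>U'_t-\eps\}\wedge\rho$.
By (V1) for $D$ and (V2) for $D'$,
\[
D_\sigma-D'_\sigma\le E_\sigma\Big(D_\nu-D'_\nu+\int_\sigma^\nu(g_s-g'_s)\,ds\Big).
\]
On $\{\nu<\rho\}$ right continuity leaves two possibilities. Either
$D_\nu\le L_\nu+\eps$, and then $D_\nu-D'_\nu\le L_\nu-L'_\nu+\eps$, or
$D'_\nu\ge U'_\nu-\eps$, and then $D_\nu-D'_\nu\le U_\nu-U'_\nu+\eps$. On
$\{D_\sigma<D'_\sigma\}$ we interchange $D$ and $D'$.
\end{proof}

\begin{stw}\label{stw.one}
Let $g$ and $L\le U$ be regular on $[a,b]$, and let $\zeta\in\A_b$ satisfy
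$L_b\le\zeta\le U_b$. There is exactly one value process $D$ for $(g,L,U)$ with
$D_b=\zeta$, and it is regular.
\end{stw}
\begin{proof}
Uniqueness follows from \eqref{eq.comp}. Let $h=(b-a)/n$ and $t_i=a+ih$. For
$t\in[t_i,t_{i+1})$ and $\chi\in\A_{t_{i+1}}$ put
$Q_t\chi=E_t(\chi+\int_t^{t_{i+1}}g_s\,ds)$. Then $Q_t\chi\in\A_t$, because the
conditional expectations of the Riemann sums of $g$ converge in $L^\infty$. Define
\[
\zeta_n=\zeta,\qquad \zeta_i=(Q_{t_i}\zeta_{i+1}\vee L_{t_i})\wedge U_{t_i}\in\A_{t_i}.
\]
On $[t_i,t_{i+1})$ let
$(D^n_t,L^n_t,U^n_t)=(Q_t\zeta_{i+1},Q_tL_{t_{i+1}},Q_tU_{t_{i+1}})$, and at $b$ let
this triple equal $(\zeta,L_b,U_b)$. Then $L^n\le D^n\le U^n$ and
\[
\|L^n-L\|\vee\|U^n-U\|\le\eps_n:=\omega_L(h)+\omega_U(h)+h\|g\|\to0 .
\]
By \eqref{eq.qlc}, the left limit of the triple at $t_i$ is
$(\zeta_i,L_{t_i},U_{t_i})$. Put $\Delta_i=D^n_{t_i}-\zeta_i$. The process
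\[
D^n_t+\int_a^tg_s\,ds-\sum_{a<t_i\le t}\Delta_i
\]
is a martingale, and $|\Delta_i|\le\eps_n$. Moreover, $\Delta_i<0$ only if
$D^n_{t_i-}=L^n_{t_i-}$, and $\Delta_i>0$ only if $D^n_{t_i-}=U^n_{t_i-}$. Hence
$D^n$ is a value process for $(g,L^n,U^n)$.

By \eqref{eq.comp}, $D^n$ converges uniformly to a process $D$, and
$D_t\in\A_t$. If $D\ge L+\eps$ on $[\sigma,\tau)$, then $D^n\ge L^n+\eps/2$ there
for large $n$. So (V1) passes to the limit, and likewise (V2). Finally, on each
$[t_i,t_{i+1})$ the process $D^n$ is within $\eps_n$ of a regular martingale, and
an interval shorter than $h$ contains at most one $t_i$. Therefore
$\omega_D(0+)\le5\eps_n+2\|D-D^n\|$ for every $n$, and $D$ is regular.
\end{proof}

\section{Systems with nonlinear oblique reflection}
\label{sec3}

We make the following assumptions.
\begin{itemize}
\item[(A1)] There is a regular process $\Theta$ in a compact metric space $\Sigma$
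such that
\[
f_t(y)=f(\Theta_t,y),\qquad H_t(y)=H(\Theta_t,y),\qquad U_t=U(\Theta_t).
\]
The functions $f,H:\Sigma\times\R^d\to\R^d$ and $U:\Sigma\to\R^d$ are continuous,
and $f,H$ are Lipschitz in $y$ with some constant $\ell\ge1$.
\item[(A2)] $H(\theta,\cdot)$ is increasing and $H(\theta,U(\theta))\le U(\theta)$ for
every $\theta\in\Sigma$.
\item[(A3)] Whenever $H(\theta,y)\le y\le U(\theta)$, there are $w\in[1,\infty)^d$ and
$\kappa<1$ such that
\[
|H^j(\theta',z)-H^j(\theta',z')|\le\kappa w_j|z-z'|_w
\]
for all $(\theta',z),(\theta',z')$ in a neighbourhood of $(\theta,y)$ and all $j$ in
the active set $I(\theta,y)=\{j:y^j=H^j(\theta,y)\}$.
\end{itemize}
The weights in (A3) depend on the point. This is why (A3) does not limit $\ell$.
For the existence of $K$ and $A$ we also need the condition introduced in
\cite{Top}:
\begin{itemize}
\item[(M)] $H(U)\le S\le U$ for a process $S$ whose components are differences of
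supermartingales of class D.
\end{itemize}

\begin{ex}\label{ex.A3}
(a) Let $H^j(\theta,y)=\max_{k\ne j}h_{j,k}(\theta,y^k)$, where the $h_{j,k}$ are
continuous, and are increasing and $\ell$--Lipschitz in the second variable.
Suppose that there are \emph{no free loops}: there are no $\theta$, distinct
indices $j_1,\ldots,j_n$, $n\ge2$, and numbers $v_1,\ldots,v_n$ such that
\[
v_1=h_{j_1,j_2}(\theta,v_2),\quad v_2=h_{j_2,j_3}(\theta,v_3),\ \ldots,\ v_n=h_{j_n,j_1}(\theta,v_1).
\]
This is the condition used in \cite{HZ,Top}. It holds, for instance, if
$h_{j,k}(\theta,v)<v$. Then (A3) is satisfied. Indeed, draw an arrow $j\to k$ if
$y^j=h_{j,k}(\theta,y^k)$. The resulting graph has no cycles. Let $n(j)$ be the
length of the longest path from $j$, and let $w_j=(2\ell)^{n(j)}$. For an active
$j$, only indices $k$ with $j\to k$ contribute to $H^j$ near $(\theta,y)$. So (A3)
holds with $\kappa=1/2$.

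(b) Let $H$ be increasing, with jointly continuous derivatives in $y$. Then (A3)
holds at $(\theta,y)$ if the matrix $(\partial_kH^j(\theta,y))_{j,k\in I(\theta,y)}$
has spectral radius less than one. To see this, let $Q$ be the Jacobian with the
inactive rows replaced by zero, and let $w=\sum_{n\ge0}Q^n(1,\ldots,1)^{\top}$. Then
$(Qw)_j=w_j-1$, and the mean value theorem applies.
\end{ex}

\begin{defin}
A bounded process $Y$ on $[a,b]$ with $H(Y)\le Y\le U$ is a \emph{value solution} if
each $Y^j$ is a value process for $(f^j(Y),H^j(Y),U^j)$.
\end{defin}

\begin{tw}\label{tw.main}
Assume {\rm(A1)--(A3)}. Let $\xi\in(\A_T)^d$ and $H_T(\xi)\le\xi\le U_T$.
\begin{enumerate}
\item[\rm(i)] There is exactly one value solution $Y$ on $[0,T]$ with $Y_T=\xi$, and
it is regular.
\item[\rm(ii)] The first component of every solution of \eqref{eq.main} equals $Y$.
If {\rm(M)} holds, then \eqref{eq.main} has a solution.
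\item[\rm(iii)] For all $p>1$ and $B>0$ there is a constant $C$ with the following
property. If $Y'$ is the first component of a solution of \eqref{eq.main} with any
terminal value $\xi'$ such that $\|\xi'\|\le B$, then
\[
|Y'_t-Y_t|^p\le C\,E_t|\xi'-\xi|^p,\qquad t\in[0,T].
\]
\end{enumerate}
\end{tw}

The proof is given after a series of auxiliary results, in all of which
(A1)--(A3) are assumed.

\begin{lm}\label{lm.bound}
The first component of a solution of \eqref{eq.main} with bounded terminal value
is a value solution. Every value solution on $[a,T]$ satisfies
\[
\|Y\|\le\big(\|Y_T\|+\|U\|+1+T\|f(0)\|\big)e^{\ell T}.
\]
\end{lm}
\begin{proof}
If $Y^j\ge H^j(Y)+\eps$ on $[\sigma,\tau)$, then the left limits satisfy the same
inequality on $(\sigma,\tau]$, so $K^j_\tau=K^j_\sigma$. Since $Y$ is of class D and
$f$ has linear growth, localizing $M^j$ gives the inequality in (V1). The one in
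(V2) is obtained in the same way.

The bound uses only $Y\le U$, class D and (V2). Applying (V2) between $t$ and
$\inf\{s\ge t:Y^j_s>U^j_s-1\}\wedge T$, we get
\[
|Y_t|\le\|Y_T\|+\|U\|+1+T\|f(0)\|+\ell E_t\int_t^T|Y_s|\,ds .
\]
It remains to apply Gronwall's lemma to the bounded function
$s\mapsto E(|Y_s|\ind{\Gamma})$, $s\ge t$, for each $\Gamma\in\F_t$.
\end{proof}

The next lemma turns the local condition (A3) into a global statement. The degree
argument is that of Kellogg \cite{Kel}.

\begin{lm}\label{lm.static}
For $y\le U(\theta)$ the equation $z=y\vee H(\theta,z)$ has exactly one solution
$\Pi(\theta,y)$ in the box $[y,U(\theta)]$, and $\Pi$ is continuous. If $z$ lies in
this box and $z\le y\vee H(\theta,z)$, then $z\le\Pi(\theta,y)$. If
$H(\theta,y)\le y$, then $\Pi(\theta,y)=y$.
\end{lm}
\begin{proof}
Let $F(z)=y\vee H(\theta,(z\vee y)\wedge U(\theta))$. By (A2), $F$ is an increasing
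continuous map of $\R^d$ into the box. Hence $\mathrm{id}-F$ has Brouwer degree one
on large balls. Let $z$ be a fixed point. Then $H(\theta,z)\le z\le U(\theta)$. For
$j\notin I(\theta,z)$ we have $F^j=y^j$ near $z$, and the other components are
covered by (A3). Thus $F$ is a contraction near $z$ in some norm $|\cdot|_w$, so $z$
is isolated and has index one. Therefore there is exactly one fixed point.

The map $\Pi$ is locally bounded and has closed graph, so it is continuous. If
$z\le F(z)$, then the iterates $F^n(z)$ increase to the fixed point. The last
assertion is clear.
\end{proof}

We now fix $R>0$. A value solution with $\|Y\|\le R$ will be called an
\emph{$R$--solution}. For such a solution, $(\Theta,Y)$ takes values in the compact
set
\[
\K=\{(\theta,y):|y|\le R,\ H(\theta,y)\le y\le U(\theta)\}.
\]
The following estimate holds for all $R$--solutions, regular or not. Its proof is a
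probabilistic version of the half--relaxed limits of Barles and Perthame \cite{BP}.

\begin{stw}\label{stw.rigid}
For every $\eps>0$ there is $\eta=\eta(\eps)\in(0,1]$ such that
\begin{equation}\label{eq.rigid}
E_\sigma\sup_{\sigma\le t\le\tau}|Y_t-y|\le\eps+\eta^{-1}E_\sigma|Y_\tau-y|
\end{equation}
for every $R$--solution $Y$, all $\sigma\le\tau\le\sigma+\eta$ and every bounded
$\F_\sigma$--measurable vector $y$.
\end{stw}
\begin{proof}
By approximation with simple random vectors, it suffices to treat constant $y$.
Suppose that the assertion fails for some $\eps$ and every $\eta=1/n$. Then there
are $Y^n,\sigma_n,\tau_n,y_n$ and events $\Gamma_n\in\F_{\sigma_n}$ of positive
probability on which \eqref{eq.rigid} is violated. Shrinking $\Gamma_n$, we may
assume that $\dist(\Theta_{\sigma_n},\theta_n)\le1/n$ on $\Gamma_n$ for some
$\theta_n\in\Sigma$. Let $P^n=P(\,\cdot\,|\Gamma_n)$. Below, suprema and infima of
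processes are taken over $[\sigma_n,\tau_n]$. We have
\begin{equation}\label{eq.viol}
E^n\sup|Y^n-y_n|>\eps+nE^n|Y^n_{\tau_n}-y_n| .
\end{equation}
The left-hand side is at most $2R+E^n|Y^n_{\tau_n}-y_n|$, so
$E^n|Y^n_{\tau_n}-y_n|\to0$. Passing to a subsequence, we may assume that
$(\theta_n,y_n)\to(\theta,y)$. Using also \eqref{eq.max}, we obtain
\[
\sup\dist(\Theta,\theta)\to0,\qquad Y^n_{\tau_n}\to y
\]
in $P^n$--probability. In particular $(\theta,y)\in\K$.

{\bf Step 1.} Define
\[
z^j=\inf\{c\in\R:P^n(\sup Y^{n,j}>c)\to0\},\qquad j=1,\ldots,d.
\]
Clearly $y\le z\le U(\theta)$. We show that $z=y$. Fix $j$, a number
$c>y^j\vee H^j(\theta,z)$ and $\gamma>0$. Let $G_n$ be the event on which
$Y^{n,j}_{\tau_n}\le c$ and $\sup H^j(Y^n)\le c$. Since $H$ is increasing and
continuous, the definition of $z$ gives $P^n(G_n)\to1$. Put
\begin{align*}
\rho&=\inf\{t\ge\sigma_n:Y^{n,j}_t>c+2\gamma\}\wedge\tau_n,\\
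\nu&=\inf\{t\ge\rho:Y^{n,j}_t<H^j_t(Y^n_t)+\gamma\}\wedge\tau_n .
\end{align*}
The event $F_n=\{Y^{n,j}_\rho\ge c+2\gamma\}$ belongs to $\F_\rho$ and contains
$\{\sup Y^{n,j}>c+2\gamma\}$. On $G_n$ we have $Y^{n,j}_\nu\le c+\gamma$. By (V1),
\[
\gamma P^n(F_n\cap G_n)-2RP^n(G_n^c)\le E^n\big((Y^{n,j}_\rho-Y^{n,j}_\nu)\ind{F_n}\big)
\le n^{-1}\max_{\K}|f| .
\]
Hence $P^n(F_n)\to0$, and so $z^j\le c+2\gamma$. It follows that
$z\le y\vee H(\theta,z)$, and Lemma \ref{lm.static} yields $z=y$.

{\bf Step 2.} Fix $j$, $c<y^j$ and $\gamma>0$. Since $y^j\le U^j(\theta)$, the event on
which $Y^{n,j}_{\tau_n}\ge c$ and $\inf U^j\ge c$ has $P^n$--probability tending to
one. Let $\rho$ be the first time after $\sigma_n$ when $Y^{n,j}<c-2\gamma$, and let
$\nu$ be the first time after $\rho$ when $Y^{n,j}>U^j-\gamma$, both cut off at
$\tau_n$. On the above event $Y^{n,j}_\nu\ge c-\gamma$. Arguing as in Step 1, with
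(V2) in place of (V1), we get $P^n(\inf Y^{n,j}<c-2\gamma)\to0$.

By the two steps, $\sup|Y^n-y|\to0$ in $P^n$--probability. These variables are
uniformly bounded, so this contradicts \eqref{eq.viol}.
\end{proof}

We can now show that oscillations do not concentrate at the left end of an
interval on which a solution is regular.

\begin{stw}\label{stw.prop}
Let $0\le a<T$, and let $Y$ be a process on $(a,T]$ which is a regular $R$--solution
on $[a',T]$ for every $a'\in(a,T]$. For every $\eps>0$ there is $b\in(a,T]$ such that
$\osc(Y;a',b)\le\eps$ for all $a'\in(a,b]$.
\end{stw}
\begin{proof}
Put $\eta=\eta(\eps/4)$, $\eps'=\eps\eta/16$ and $\eta'=\eta(\eps')\wedge\eta$. Divide
$[-R,R]^d$ into $m$ Borel cells of diameter at most $\eps'\eta'$, and fix an integer
$n\ge2Rm/(\eps'\eta')$. We choose times $a<s_1<\ldots<s_{n+1}$ from right to left.
First take $s_{n+1}=(a+\eta')\wedge T$. Once $s_{k+1}$ is chosen, the martingale
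$N^k_t=E_tY_{s_{k+1}}$ is regular on the whole of $[0,s_{k+1}]$. We can therefore pick
$s_k\in(a,s_{k+1})$ such that
\begin{equation}\label{eq.scales}
\osc(N^k;a,s_k)\le\eps' .
\end{equation}
We claim that $b=s_1$ works. Let $a<a'\le\sigma\le\tau\le b$.

{\bf Step 1.} For $k\le n$ let $\tau_k$ be the first of the times
$s_{k+1},\ldots,s_{n+1}$ at which $Y$ lies in the same cell as $Y_{s_k}$. Let
$\Gamma_k$ be the event that there is no such time, and set $\tau_k=s_{n+1}$ on
$\Gamma_k$. Each cell has at most one last visit, so $\sum_k\ind{\Gamma_k}\le m$.
Applying \eqref{eq.rigid} on $[s_k,\tau_k]$ with $y=Y_{s_k}$, we get
\[
E_{s_k}|Y_{s_{k+1}}-Y_{s_k}|\le2\eps'+\frac{2R}{\eta'}P_{s_k}(\Gamma_k).
\]
Consequently,
\begin{equation}\label{eq.avg}
\frac1n\sum_{k=1}^nE_\sigma|Y_{s_{k+1}}-Y_{s_k}|\le2\eps'+\frac{2Rm}{n\eta'}\le3\eps' .
\end{equation}

{\bf Step 2.} By Jensen's inequality and \eqref{eq.scales},
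\[
E_\sigma|Y_{s_k}-N^k_\sigma|\le E_\sigma|Y_{s_k}-N^k_{s_k}|+\eps'
\le E_\sigma|Y_{s_{k+1}}-Y_{s_k}|+\eps' .
\]
We apply \eqref{eq.rigid} again, this time on $[\sigma,s_k]$ with $y=N^k_\sigma$.
Since $\tau\le s_k$, for every $k\le n$ we obtain
\[
E_\sigma|Y_\tau-Y_\sigma|\le2E_\sigma\sup_{\sigma\le t\le s_k}|Y_t-N^k_\sigma|
\le\frac\eps2+\frac2\eta\big(E_\sigma|Y_{s_{k+1}}-Y_{s_k}|+\eps'\big).
\]
Averaging over $k$ and using \eqref{eq.avg} gives
$E_\sigma|Y_\tau-Y_\sigma|\le\eps/2+8\eps'/\eta=\eps$.
\end{proof}

We turn to the local theory, for which we need a uniform version of (A3). There
are $r>0$, $\kappa\in(0,1)$ and $\Lambda\ge1$ with the following property. To every
point $x$ with $\dist(x,\K)\le r$ one can assign, in a finite--valued Borel way,
weights $w\in[1,\Lambda]^d$ and a set of indices $I$ such that
\begin{equation}\label{eq.chart}
\begin{cases}
|H^j(\theta,z)-H^j(\theta,z')|\le\kappa w_j|z-z'|_w,& j\in I,\\
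H^j(\theta,z)\le z'^j-r,& j\notin I,
\end{cases}
\end{equation}
whenever $(\theta,z)$ and $(\theta,z')$ are within $2r$ of $x$. Indeed, by (A3) and
continuity, each $q\in\K$ has a radius $r_q$ such that \eqref{eq.chart} holds on
the closed ball $B(q,4r_q)$, with $I=I(q)$, with $r_q$ in place of $r$, and with $w$
and $\kappa$ depending on $q$. Cover $\K$ by finitely many balls $B(q,r_q)$, let $r$
be the smallest of their radii, and assign to $x$ the first centre $q$ with
$\dist(x,q)\le2r_q$.

For bounded processes $Y,\bar Y$ we write $Y\rightsquigarrow\bar Y$ if each $\bar Y^j$
is a value process for $(f^j(Y),H^j(Y)\wedge U^j,U^j)$. By (A2), $Y$ is a value
solution if and only if $Y\rightsquigarrow Y$.

\begin{lm}\label{lm.step}
Let $Y\rightsquigarrow\bar Y$, $Y'\rightsquigarrow\bar Y'$ and $\tau\le\rho$. Let $x$ be
an $\F_\tau$--measurable point with $\dist(x,\K)\le r$, and let $w$ be its weights.
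Suppose that $(\Theta,Y)$, $(\Theta,Y')$, $(\Theta,\bar Y)$ and $(\Theta,\bar Y')$
stay within $2r$ of $x$ on $[\tau,\rho)$. Then
\begin{multline*}
|\bar Y_\tau-\bar Y'_\tau|_w\le\esssup_{\tau\le\nu\le\rho}
E_\tau\big(\kappa|Y_\nu-Y'_\nu|_w\ind{\{\nu<\rho\}}+|\bar Y_\rho-\bar Y'_\rho|\ind{\{\nu=\rho\}}\big)\\
+\ell E_\tau\int_\tau^\rho|Y_s-Y'_s|\,ds .
\end{multline*}
\end{lm}
\begin{proof}
Apply Lemma \ref{lm.comp} to $\bar Y^j$ and $\bar Y'^j$ with $\eps<r$. The upper
barriers coincide. For $j\in I$ the lower barriers differ by at most
$\kappa w_j|Y_\nu-Y'_\nu|_w$ on $\{\nu<\rho\}$. For $j\notin I$ their difference may
be omitted, by the second line of \eqref{eq.chart}. Divide by $w_j\ge1$ and let
$\eps\to0$.
\end{proof}

\begin{stw}\label{stw.local}
There is $\eps_0>0$ with the following property. Let $0<b-a\le\eps_0$, let
$\zeta\in(\A_b)^d$ satisfy $(\Theta_b,\zeta)\in\K$, and let $N_t=E_t\zeta$. If
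$\osc(N;a,b)\le\eps_0$, then there is a regular value solution on $[a,b]$ with
terminal value $\zeta$.
\end{stw}
\begin{proof}
By Proposition \ref{stw.one} there are regular processes
$N=Y^0\rightsquigarrow Y^1\rightsquigarrow\ldots$ on $[a,b]$, all with terminal
value $\zeta$. Put $e_n=\|Y^{n+1}-Y^n\|$ and $\gamma=\eps_0+\omega_\Theta(\eps_0)$. We
take $\eps_0\le1$ so small that $\gamma\le r$. By \eqref{eq.comp},
$e_{n+1}\le2\ell e_n$.

The variable $\dist((\Theta_t,N_t),\K)$ is $\F_t$--measurable and does not exceed
the distance from $(\Theta_t,N_t)$ to $(\Theta_b,\zeta)$. Hence it is at most
$\gamma$. The martingale $N^j$ is a value process for
$(0,H^j(N)\wedge U^j\wedge N^j,U^j\vee N^j)$, so
\[
e_0\le\|(H(N)-N)^+\|+\|(N-U)^+\|+\eps_0\|f(N)\| .
\]
By uniform continuity, the right-hand side tends to $0$ with $\eps_0$, uniformly
in $a,b,\zeta$.

Fix $m\ge1$ with $\Lambda\kappa^m\le1/4$. We claim that, for small $\eps_0$,
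\begin{equation}\label{eq.half}
e_{n+m}\le e_n/2\quad\text{provided that }\|Y^i-N\|\le r\text{ for }i\le n+m+1 .
\end{equation}
Fix $t\in[a,b]$, let $x=(\Theta_t,N_t)$, and let $w$ be its weights. Let $\rho$ be the
first time after $t$ when $(\Theta,N)$ is at distance greater than $r$ from $x$, cut
off at $b$. Then $P_t(\rho<b)\le\gamma/r$. Put $\delta^i=Y^{n+i+1}-Y^{n+i}$ and
$\bar e=(2\ell)^me_n$. For $i\le m$ we have $\|\delta^i\|\le\bar e$ and
$\delta^i_b=0$, so $|\delta^i_\rho|\le\bar e\,P_\rho(\rho<b)$. Since
$s\mapsto P_s(\rho<b)$ is a martingale, Lemma \ref{lm.step} gives by induction on
$i\le m$
\[
|\delta^i_\tau|_w\le\kappa^ie_n+\bar e\big(P_\tau(\rho<b)+i\ell\eps_0\big)
\quad\text{for all }\tau\in[t,\rho].
\]
Taking $i=m$ and $\tau=t$, we get
$e_{n+m}\le\Lambda\big(\kappa^m+(2\ell)^m(\gamma/r+m\ell\eps_0)\big)e_n$. This proves
\eqref{eq.half}.

Decrease $\eps_0$ so that $(2m+2\ell)(2\ell)^me_0\le r$. Then
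\[
e_k\le(2\ell)^m2^{-\lfloor k/m\rfloor}e_0\quad\text{for all }k.
\]
Indeed, this is clear for $k<m$. If it holds for $k<n+m$, then
$e_0+\ldots+e_{n+m}\le r$, and \eqref{eq.half} gives it for $k=n+m$. Thus $Y^n$
converges uniformly to a regular process $Y$. By Proposition \ref{stw.one} and
\eqref{eq.comp}, $Y\rightsquigarrow Y$.
\end{proof}

In the next result only one of the two solutions is required to have vanishing
oscillation.

\begin{stw}\label{stw.stab}
Let $Y$ be an $R$--solution on $[a,T]$ with vanishing oscillation, and let $p>1$.
There is a constant $C$ such that every $R$--solution $Y'$ on $[a,T]$ satisfies
$|Y'_t-Y_t|^p\le CE_t|Y'_T-Y_T|^p$ for $t\in[a,T]$.
\end{stw}
\begin{proof}
Put $\delta=Y'-Y$ and $\eta=\eta(r/4)$. Choose $h\in(0,\eta]$ such that
$\omega_Y(h)\le\eta r/4$ and $q:=\kappa+\ell\Lambda h<1$. Given $\sigma$, let
$x=(\Theta_\sigma,Y_\sigma)$, let $w$ be its weights, and let
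\[
\sigma^+=\inf\{t\ge\sigma:\dist((\Theta_t,Y_t),x)>r\}\wedge(\sigma+h)\wedge T .
\]

{\bf Step 1.} Let $Z_t=E_t|\delta_{\sigma^+}|$. For $\tau\in[\sigma,\sigma^+]$ we apply
\eqref{eq.rigid} to $Y'$ on $[\tau,\sigma^+]$ with $y=Y_\tau$. This gives
\[
|\delta_\tau|\le r/4+\eta^{-1}(Z_\tau+\omega_Y(h))\le r/2+\eta^{-1}Z_\tau .
\]
Hence $|\delta_\tau|\le2Z_\tau/\eta$ on $\{|\delta_\tau|\ge r\}$. Put
$C_1=2/(\eta(1-q))$. We show by induction on $i$ that
\begin{equation}\label{eq.ind}
|\delta_\tau|_w\le2Rq^i+C_1Z_\tau\quad\text{for all }\tau\in[\sigma,\sigma^+].
\end{equation}
This is trivial for $i=0$. Assume it for $i$, fix $\tau$, and let
$\rho=\inf\{t\ge\tau:|\delta_t|>r\}\wedge\sigma^+$. Then
$|\delta_\rho|\le2Z_\rho/\eta$. On $[\tau,\rho)$ both $(\Theta,Y)$ and $(\Theta,Y')$
stay within $2r$ of $x$. Since $Z$ is a martingale and $\rho-\tau\le h$, Lemma
\ref{lm.step} yields
\[
|\delta_\tau|_w\le(\kappa+\ell\Lambda h)(2Rq^i+C_1Z_\tau)+2Z_\tau/\eta=2Rq^{i+1}+C_1Z_\tau .
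\]
This proves \eqref{eq.ind}. Letting $i\to\infty$, we obtain
\begin{equation}\label{eq.onestep}
|\delta_\sigma|\le C_2E_\sigma|\delta_{\sigma^+}|,\qquad C_2=\Lambda C_1 .
\end{equation}

{\bf Step 2.} Let $\sigma_0=t$, $\sigma_{n+1}=\sigma_n^+$ and
$\mathcal N=\inf\{n:\sigma_n=T\}$. By Lemma \ref{lm.count} applied to $(\Theta,Y)$,
for each $\lambda>1$ the variable $E_t\lambda^{\mathcal N}$ is bounded by a constant
independent of $t$ and $Y'$. By \eqref{eq.onestep}, the sequence
$C_2^{n\wedge\mathcal N}|\delta_{\sigma_n}|$ is a submartingale. Dominated
convergence gives $|\delta_t|\le E_t(C_2^{\mathcal N}|\delta_T|)$, and H\"older's
inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tw.main}]
Let $R$ be the bound of Lemma \ref{lm.bound} for terminal values of norm at most
$B\vee\|\xi\|$. Let $\mathcal I$ be the set of $a\in[0,T]$ for which there is a
regular value solution on $[a,T]$ with terminal value $\xi$. It is an interval
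containing $T$. All these solutions are $R$--solutions, so they are consistent by
Proposition \ref{stw.stab}. We denote them by $Y$.

If $b\in\mathcal I$ and $b>0$, then the martingale $E_tY_b$ has vanishing
oscillation. By Proposition \ref{stw.local}, $Y$ can be continued to the left of
$b$. It therefore suffices to prove that $a=\inf\mathcal I$ belongs to $\mathcal I$,
since this forces $a=0$.

By Proposition \ref{stw.prop} there is $b\in(a,a+\eps_0]$ such that
$\osc(Y;a',b)\le\eps_0/2$ for all $a'\in(a,b]$. Let $N_t=E_tY_b$. For
$a'\le\sigma\le b$,
\[
E_\sigma|Y_b-N_\sigma|\le2E_\sigma|Y_b-Y_\sigma|\le\eps_0 .
\]
For a general $\sigma$ with values in $[a,b]$, apply this to $\sigma\vee a'$,
condition on $\F_\sigma$ and let $a'\searrow a$. Right continuity of $N$ gives
$E_\sigma|Y_b-N_\sigma|\le\eps_0$. By Jensen's inequality, $\osc(N;a,b)\le\eps_0$, and
Proposition \ref{stw.local} shows that $a\in\mathcal I$.

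Thus a regular value solution $Y$ exists on $[0,T]$. Lemma \ref{lm.bound} and
Proposition \ref{stw.stab} now give (i), (iii) and the first part of (ii).

Assume (M). We use the following result (\cite[Theorem 4.2]{K15}, see also
\cite[Proposition 2.5]{Top}). A one-dimensional equation with two barriers, a
bounded generator independent of the unknown and a bounded terminal value lying
between the barriers has a solution, provided that some difference of
supermartingales of class D lies between the barriers. Since
$H^j(Y)\le H^j(U)\le S^j\le U^j$, this applies to the generator $f^j(Y)$, the
barriers $H^j(Y),U^j$ and the terminal value $\xi^j$. As in Lemma \ref{lm.bound},
the first component of the resulting solution is a value process, so it equals
$Y^j$ by \eqref{eq.comp}. Together these $d$ solutions solve \eqref{eq.main}.
\end{proof}

Since the perturbation in (iii) need not be regular, the theorem also gives
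information about measurable terminal values. The category argument below is the
one used for quadratic systems in \cite{Wang}.

\begin{wn}
Assume {\rm(A1)--(A3)}, and let $\A_T$ be dense in $L^1(\F_T)$. For $B\ge\|U\|$ let
$\Xi$ be the set of $\F_T$--measurable $\xi$ with $\|\xi\|\le B$ and
$H_T(\xi)\le\xi\le U_T$, equipped with the $L^1$ metric. Then \eqref{eq.main} has at
most one solution for all $\xi$ in a dense $G_\delta$ subset of $\Xi$.
\end{wn}
\begin{proof}
Given $\xi\in\Xi$, take $\zeta_n\in(\A_T)^d$ with $\|\zeta_n\|\le B$ and
$\zeta_n\to\xi$ in $L^1$. By Lemma \ref{lm.static}, the vectors
$\Pi(\Theta_T,\zeta_n\wedge U_T)$ belong to $\Xi\cap(\A_T)^d$ and converge to $\xi$.
So this set is dense. Let $O_n$ be the union of all open sets $O\subset\Xi$ such
that any two solutions with terminal values in $O$ satisfy
$\sup_tE|Y_t-Y'_t|\le1/n$. By Theorem \ref{tw.main}(iii),
$O_n\supset\Xi\cap(\A_T)^d$. Hence $\bigcap_nO_n$ has the required properties.
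\end{proof}

\begin{rem}
The threshold in Example \ref{ex.A3}(b) cannot be raised. Let (A2) hold. Suppose
that $H(\theta,y)\le y$, that $y^j<U^j(\theta)$ for all $j$, and that the active part
of the Jacobian has spectral radius greater than one. Let $v\ge0$ be its Perron
vector, extended by zero. For small $\eps>0$ the point $z=y+\eps v$ satisfies
$z\le y\vee H(\theta,z)$. Iterating this map gives a fixed point $z^*\ne y$ below
$U(\theta)$. For $\Theta\equiv\theta$, $f=0$ and $\xi=y$, both the constant $y$ and
$z^*\ind{[0,T)}+y\ind{\{T\}}$ are first components of solutions of \eqref{eq.main}.
\end{rem}

\section{Switching problem and counterexamples}
\label{sec4}

We first identify the solution with the value of a switching problem with capped
profits. For classical costs this was done in \cite{TZK,Top}. Let $H$ be as in
Example \ref{ex.A3}(a), and let $f$ be independent of $y$. Suppose that the plant
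runs on $[\sigma,\tau]$ in an $\F_\sigma$--measurable mode $\alpha$ and is worth
$\zeta$ at time $\tau$. Its capped value at time $\sigma$ is
\[
\G^\alpha_{\sigma,\tau}(\zeta)=\essinf_{\sigma\le\nu\le\tau}
E_\sigma\Big(\int_\sigma^\nu f^\alpha_s\,ds+U^\alpha_\nu\ind{\{\nu<\tau\}}+\zeta\ind{\{\nu=\tau\}}\Big).
\]
This operator is increasing, and
$|\G^\alpha_{\sigma,\tau}(\zeta)-\G^\alpha_{\sigma,\tau}(\zeta')|\le E_\sigma|\zeta-\zeta'|$.

A \emph{strategy} $\pi$ starting from $(t,j)$ consists of stopping times
$t=\tau_0\le\tau_1\le\ldots$, a.s.\ eventually equal to $T$, and
$\F_{\tau_i}$--measurable modes $\alpha_i$ with $\alpha_0=j$ and
$\alpha_{i+1}\ne\alpha_i$. As the cost of a switch depends on the value after it,
the profit is defined recursively. If only the first $n$ switches are carried
out, we put $V_n=\G^{\alpha_n}_{\tau_n,T}(\xi^{\alpha_n})$ and, for $i<n$,
\[
V_i=\G^{\alpha_i}_{\tau_i,\tau_{i+1}}\Big(h_{\alpha_i,\alpha_{i+1}}(\Theta_{\tau_{i+1}},V_{i+1})\ind{\{\tau_{i+1}<T\}}
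+\xi^{\alpha_i}\ind{\{\tau_{i+1}=T\}}\Big).
\]
We set $J_n(\pi)=V_0$ and $J(\pi)=\liminf_nJ_n(\pi)$.

\begin{tw}\label{tw.switch}
Let the assumptions of Theorem \ref{tw.main} hold, with $H$ as in Example
{\rm\ref{ex.A3}(a)} and $f$ independent of $y$. Let $Y$ be the value solution. Then
$J(\pi)\le Y^j_t$ for every strategy starting from $(t,j)$. Equality holds for the
strategy $\widehat\pi$ in which
\[
\tau_{i+1}=\inf\{s\ge\tau_i:Y^{\alpha_i}_s=H^{\alpha_i}_s(Y_s)\}\wedge T
\]
and $\alpha_{i+1}$ is the smallest $k\ne\alpha_i$ maximizing
$h_{\alpha_i,k}(\Theta_{\tau_{i+1}},Y^k_{\tau_{i+1}})$.
\end{tw}
\begin{proof}
Using (V2) up to the first time when $Y^\alpha>U^\alpha-\eps$ and letting $\eps\to0$,
we get
\begin{equation}\label{eq.G}
Y^\alpha_\sigma\ge\G^\alpha_{\sigma,\tau}(Y^\alpha_\tau).
\end{equation}
Since $Y\ge H(Y)$, backward induction gives $Y^{\alpha_i}_{\tau_i}\ge V_i$. Hence
$J(\pi)\le Y^j_t$.

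Now consider $\widehat\pi$. Let $\rho_m$ be the first time after $\tau_i$ when
$Y^{\alpha_i}<H^{\alpha_i}(Y)+1/m$, cut off at $T$. As $Y-H(Y)$ is regular,
\eqref{eq.qlc} shows that $\rho_m\nearrow\tau_{i+1}$. For
$\nu\in[\tau_i,\tau_{i+1}]$ we apply (V1) up to $\nu\wedge\rho_m$ and let $m\to\infty$,
using \eqref{eq.qlc} again. Since $Y\le U$, this shows that \eqref{eq.G} is an
equality for $(\sigma,\tau,\alpha)=(\tau_i,\tau_{i+1},\alpha_i)$. Therefore
\[
0\le Y^{\alpha_i}_{\tau_i}-V_i\le\ell\,E_{\tau_i}\big((Y^{\alpha_{i+1}}_{\tau_{i+1}}-V_{i+1})\ind{\{\tau_{i+1}<T\}}\big).
\]
Since $V_n$ is bounded independently of $n$, we obtain
\begin{equation}\label{eq.loss}
0\le Y^j_t-J_n(\widehat\pi)\le C\ell^nP_t(\tau_n<T).
\end{equation}
Any $d$ consecutive switches contain a cycle of modes. As there are no free loops
and $\K$ is compact, there is $r'>0$ such that, on $\{\tau_{i+d}<T\}$, the process
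$(\Theta,Y)$ moves at least $r'$ away from its position at $\tau_i$ during
$[\tau_i,\tau_{i+d}]$. So Lemma \ref{lm.count} applies to $\sigma_n=\tau_{nd}$. With
$\eps<\ell^{-d}$, it shows that $\widehat\pi$ is a strategy and that the right-hand
side of \eqref{eq.loss} tends to zero.
\end{proof}

For a L\'evy price process the assumptions take a concrete form. We state it for
the system without upper barrier, that is, for \eqref{eq.main} with $A=0$ and
without the constraint $Y\le U$.

\begin{wn}\label{cor.levy}
Let $X$ be an $\Fb$--L\'evy process in $\R^n$, and let
\[
\xi=g(X_T),\qquad f_t(y)=f(t,X_t,y),\qquad
H^j_t(y)=\max_{k\ne j}\big(y^k-c^{j,k}(t,X_t,y^k)\big).
\]
Assume that $f$ and $c^{j,k}$ are bounded, uniformly continuous and Lipschitz in the
last variable, that $c^{j,k}\ge c_0>0$, and that $v\mapsto v-c^{j,k}(t,x,v)$ is
increasing. Let $g$ be uniformly continuous with $H_T(\xi)\le\xi$. If $g$ is bounded
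or $E|X_T|<\infty$, then the system without upper barrier has exactly one solution.
\end{wn}
\begin{proof}
Let first $g$ be bounded. Let $\Sigma$ be the closure, for locally uniform
convergence, of the set of all $\iota(t,x)=(f(t,x,\cdot),c(t,x,\cdot))$. It is compact
by the Arzel\`a--Ascoli theorem, and $\iota$ is uniformly continuous. By Example
\ref{ex.feller}(a), $\Theta_t=\iota(t,X_t)$ is regular. Let all $U^j$ equal the same
constant, greater than $C=\sup|g|+T\sup|f|$. Then (A1)--(A3) and (M) hold.

By Theorem \ref{tw.main}, it suffices to show that every solution, with or
without the barrier, satisfies $m_t:=\max_jY^j_t\le C$. Put $\sigma_0=t$. Let
$\alpha_i$ be an index attaining $m_{\sigma_i}$, and let
\[
\sigma_{i+1}=\inf\{s\ge\sigma_i:Y^{\alpha_i}_s<m_s-c_0/2\}\wedge T .
\]
On $[\sigma_i,\sigma_{i+1})$ we have $Y^{\alpha_i}\ge H^{\alpha_i}(Y)+c_0/2$. As in Lemma
\ref{lm.bound}, it follows that
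$m_{\sigma_i}\le E_{\sigma_i}(m_{\sigma_{i+1}}+(\sigma_{i+1}-\sigma_i)\sup|f|)$. Since $Y$
is c\`adl\`ag, $\sigma_i=T$ eventually. Since $Y$ is of class D, we conclude that
$m_t\le C$.

Now let $E|X_T|<\infty$. The function $u(t,x)=Eg^1(x+X_{T-t})$ is uniformly
continuous, and $u(t,X_t)$ is a martingale. Subtract this martingale from every
component of $Y$. The result is a system of the same form, in which the last
arguments of $f$ and $c^{j,k}$ are shifted by $u(t,x)$. Its terminal values
$\xi^j-\xi^1$ are bounded, because $H_T(\xi)\le\xi$ and the costs are bounded.
After truncating $g^j-g^1$ we are in the first case.
\end{proof}

The last two examples show that neither the regularity of $\xi$ nor the Lipschitz
continuity of $H$ can be dropped from Theorem \ref{tw.main}. In both, $d=2$, $T=1$,
$U=(2,2)$ and $H(y)=(h(y^2),h(y^1))$ for an increasing $h$ with $h(v)\le v-1/2$. Thus
there are no free loops, and (A2) and (M) hold. We write $\sw(y^1,y^2)=(y^2,y^1)$.

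\begin{ex}\label{ex.nonunique}
Let $\Fb$ be generated by a Brownian motion $W$, let $f=0$ and
\[
h(v)=\min(v,8v)-1 .
\]
Then (A1)--(A3) hold, with $\Sigma$ a single point. Put $t_n=1-2^{-n}$. Let
$\Gamma_n$ be an event determined by $W_{t_{n+1}}-W_{t_n}$, of probability $1/2$ for
even $n$ and $1/4$ for odd $n$. Let $N$ be the first $n\ge0$ for which $\Gamma_n$
fails. With $b=(-5,-\frac12)$ and $c=(0,1)$, define
\[
\xi=\sw^kb\ \text{ if }N=2k,\qquad\xi=\sw^kc\ \text{ if }N=2k+1 .
\]
For every $u\in[0,\frac18]$ we construct a solution with $Y_0=p:=(-1-8u,-u)$. Let
\[
e=\tfrac14\sw p+\tfrac34c=\big(-\tfrac u4,\tfrac12-2u\big),\qquad
\lambda=\frac{1-u/4}{1/2-2u}\in[2,4],\qquad\psi(v)=\min(8v,\lambda v)-1 .
\]
The graph $\{(\psi(v),v)\}$ is a broken line through $b$, $p$, $(-1,0)$ and $e$, with
its only corner at $(-1,0)$. Write $q^n_t=P_t(\Gamma_n)$. On $\{N\ge n\}$ and for
$t\in[t_n,t_{n+1}]$ we set
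\[
Y_t=\begin{cases}
\sw^k(\psi(v_t),v_t),\quad v_t=-\frac12+(1-2u)q^n_t,&n=2k,\smallskip\\
\sw^k\big(c+q^n_t(\sw p-c)\big),&n=2k+1 .
\end{cases}
\]
After $t_{N+1}$ we set $Y_t=\xi$. In stage $2k$ the process goes from $\sw^kp$ to
$\sw^ke$ on $\Gamma_{2k}$, and to $\sw^kb$ otherwise. In stage $2k+1$ it goes from
$\sw^ke$ to $\sw^{k+1}p$ on $\Gamma_{2k+1}$, and to $\sw^kc$ otherwise. Hence $Y$ is
continuous and bounded, and $Y^j\le1$.

The domain $\{y\ge H(y)\}$ is invariant under $\sw$ and contains the convex set
\[
\{y:\ y^1\ge y^2-1,\ y^2\ge8y^1-1\}.
\]
This set contains $c$, $\sw p$, $e$, $(-1,0)$, $(0,-1)$ and $\sw b$. Therefore
$Y\ge H(Y)$. In odd stages $Y$ is a martingale. In even stages $v$ is a martingale,
and by Tanaka's formula $\psi(v)$ is a martingale minus a positive multiple of the
local time of $v$ at zero. At $v=0$ we have $\psi(v)=h(v)$, so the minimality
condition holds. The components of $Y$ are thus bounded supermartingales on
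$[0,1]$, and their Doob--Meyer decompositions give a solution of \eqref{eq.main}
with $A=0$. Different values of $u$ give different solutions.

For the same $f,H,U$, Theorem \ref{tw.main} and Example \ref{ex.feller}(b) give
exactly one solution for every bounded uniformly continuous functional $\xi$ of $W$
with $H(\xi)\le\xi\le U$.
\end{ex}

\begin{ex}
Let $\Fb$ be generated by a Poisson process $X$ with intensity one, and let
\[
h(v)=v-1+\min\big(\sqrt{v^+},\tfrac12\big),\qquad f_t=\sw^{X_t}(-1,1),\qquad\xi=\sw^{X_1}(-1,0).
\]
These data are regular by Example \ref{ex.feller}(c). Let $v_t$ be either $0$ or
$(1-t)^2/4$, and put $Y_t=\sw^{X_t}(h(v_t),v_t)$. Then $H(Y)\le Y\le U$ and $Y_1=\xi$.
While $X$ is even, the drift of $Y^2+\int f^2\,ds$ equals
\[
v'+(h(v)-v)+1=v'+\sqrt v=0 .
\]
The drift of $Y^1+\int f^1\,ds$ equals $(h(v))'+(v-h(v))-1\le0$, and $Y^1=h(Y^2)$.
While $X$ is odd, the two components exchange roles. Thus both choices of $v$ give
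solutions of \eqref{eq.main}.
\end{ex}

\end{document}
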